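\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_{\mathrm{C}}}
\DeclareMathOperator{\Cone}{Cone}
\DeclareMathOperator{\Cov}{Cov}

\title{Fair Coins and the Unification of Linear Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can assign a concept two directions, one among output words and one among input contexts. The unification theorem of Park, Choe, and Veitch says that a causal inner product turns the first into the second. How little is needed to see this? The original proof characterizes all pairs of context embeddings that differ only in the given concept. We show that one pair is enough to identify the direction: the zero vector and the proposed answer. At both, every off-target concept is a fair coin. The identification therefore needs no log-odds calculus, basis, or dimension count. A short odds computation supplies existence and completes the theorem at full strength. Because a mixture of fair coins is fair, the identification also holds when concept probabilities are averaged over counterfactuals, where the original characterization is false.
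\end{abstract}

\section{Introduction}

The linear representation hypothesis proposes that concepts such as gender or tense correspond to directions inside a language model. \citet{park2024} give this two precise meanings. An \emph{unembedding} representation is the common direction of differences between words such as ``king'' and ``queen''. An \emph{embedding} representation is the common direction of differences between contexts that change the probability of one concept and leave the others alone. Their main result (their Theorem~3.2) unifies the two. If an inner product makes causally separable concepts orthogonal, then its Riesz map sends the first representation to the second.

Their proof has three stages. A measurement theorem expresses log-odds as linear functions of the context embedding. A lemma then uses a chain of equivalences to convert the definition of an embedding representation into linear constraints, and back. Finally, the Riesz image is checked against these constraints.

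Our observation is that the definition need not be converted. It requires \emph{every} suitable pair of embeddings to differ along the same direction, so \emph{any one} such pair reveals that direction. We use this as follows:
\begin{enumerate}
\item First, we identify the embedding representation by writing down one pair, whose suitability is evident by symmetry. This is the new step.
\item Next, we prove existence, which needs just one implication from the original chain and no inner product. This recovers the whole theorem, and with it the explicit form of the causal inner product.
\item Finally, we show that the two steps have different scope. When probabilities are averaged over counterfactuals, identification survives with the same proof, while existence fails in a model with eight words.
\end{enumerate}
No outside result is used beyond elementary linear algebra.

\paragraph{Background on Language Models}
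Each word $y$ in a finite vocabulary has an unembedding vector $\gamma(y)\in\R^d$. An embedding $\lambda\in\Lambda=\R^d$ gives $y$ the \emph{weight}
\[
\exp(\lambda^\top\gamma(y)),
\]
and the model outputs a word with probability proportional to its weight. At $\lambda=0$, all weights are equal.

\section{Linear Representations}

We first recall the framework of \citet{park2024}, which builds on \citet{wang2023}.

\subsection{Concepts}

Fix a family of binary concepts. A concept $W$ is given by a nonempty set of \emph{counterfactual pairs} of words $(y_0,y_1)$, where the output $y_w$ implies $W=w$. We call these \emph{$W$-pairs}. They are the possible values of the random pair $(Y(0),Y(1))$ in the original notation, so ``almost surely'' there becomes ``for every pair'' here.

Two concepts $W$ and $Z$ are \emph{causally separable} when their joint counterfactuals are defined. They then have a nonempty set of \emph{quadruples} $(y_{wz})_{w,z\in\{0,1\}}$, in which each $(y_{0z},y_{1z})$ is a $W$-pair and each $(y_{w0},y_{w1})$ is a $Z$-pair. For gender and number, one quadruple consists of ``king'', ``kings'', ``queen'' and ``queens''.

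\subsection{Unembedding Representations}

Write $\Cone(v)=\{\alpha v:\alpha>0\}$.

\begin{definition}[Unembedding Representation]\label{def:unemb}
A vector $\bar\gamma_W$ is an \emph{unembedding representation} of $W$ if $\gamma(y_1)-\gamma(y_0)\in\Cone(\bar\gamma_W)$ for every $W$-pair $(y_0,y_1)$.
\end{definition}

Throughout, each concept has a nonzero unembedding representation. This is part of the hypothesis of the original theorem, which places every $\bar\gamma_W$ in a basis.

\subsection{Embedding Representations}

\begin{definition}[Embedding Representation]\label{def:emb}
Call $(\lambda_0,\lambda_1)\in\Lambda^2$ \emph{admissible} for $W$ if
\begin{equation}\label{eq:adm}
\Pr(W=1\mid\lambda_1)>\Pr(W=1\mid\lambda_0)
\quad\text{and}\quad
\Pr(Z\mid W,\lambda_1)=\Pr(Z\mid W,\lambda_0),
\end{equation}
the latter for every $Z$ causally separable with $W$. A vector $\bar\lambda_W$ is an \emph{embedding representation} of $W$ if $\lambda_1-\lambda_0\in\Cone(\bar\lambda_W)$ for every admissible $(\lambda_0,\lambda_1)$.
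\end{definition}

The equality in \eqref{eq:adm} is a rearrangement of the original condition
\[
\frac{\Pr(W,Z\mid\lambda_1)}{\Pr(W,Z\mid\lambda_0)}=\frac{\Pr(W\mid\lambda_1)}{\Pr(W\mid\lambda_0)}.
\]
Since the model assigns probabilities to words, we must say how it assigns them to concepts. There are two natural readings:
\begin{enumerate}
\item \textbf{Conditional:} Restrict the output to one $W$-pair (for the inequality) or one quadruple (for the equality), and require \eqref{eq:adm} for each choice. This is the reading used by \citet{park2024} in the proof of their Lemma~2.4.
\item \textbf{Averaged:} Mix these restricted distributions, using any fixed rule for the mixing probabilities, which may depend on $\lambda$. If the pairs or quadruples partition the vocabulary, mixing in proportion to total weight gives the ordinary softmax marginals.
\end{enumerate}

\section{Unification by a Causal Inner Product}

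\subsection{The Unification Theorem}

\begin{definition}[Causal Inner Product]
An inner product $\ip{\bar\gamma}{\bar\gamma'}=\bar\gamma^\top M\bar\gamma'$, with $M$ symmetric positive definite, is \emph{causal} if $\ip{\bar\gamma_W}{\bar\gamma_Z}=0$ whenever $W$ and $Z$ are causally separable.
\end{definition}

Its Riesz map sends $\bar\gamma_W$ to $\ip{\bar\gamma_W}{\cdot}=(M\bar\gamma_W)^\top$. Say that $W$ satisfies the \emph{basis condition} if there are concepts $Z_1,\dots,Z_{d-1}$, each causally separable with $W$, for which $\bar\gamma_W,\bar\gamma_{Z_1},\dots,\bar\gamma_{Z_{d-1}}$ is a basis of $\R^d$.

\begin{theorem}[Unification]\label{thm:main}
Let $M$ define a causal inner product, and let $W$ be a concept.
\begin{enumerate}
\item[(i)] \emph{Identification.} Under either reading, every embedding representation of $W$ is a positive multiple of $M\bar\gamma_W$.
\item[(ii)] \emph{Existence.} Under the conditional reading, if $W$ satisfies the basis condition, then it has an embedding representation.
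\end{enumerate}
\end{theorem}

The proofs are collected in Appendix~\ref{sec:proofs}. \citet{park2024} assume the basis condition for every concept. In their setting, then, each $\bar\lambda_W$ exists, is unique up to positive scale, and can be scaled so that
\[
\ip{\bar\gamma_W}{\cdot}=\bar\lambda_W^\top .
\]
This is their Theorem~3.2 in full.\footnote{As in the original, embeddings range over the whole space $\Lambda$. If only embeddings of actual texts are allowed, Definition~\ref{def:emb} imposes fewer requirements, so $M\bar\gamma_W$ is still an embedding representation. It is still unique up to positive scale as long as one admissible pair remains.}

In words, the reason for (i) is this. At the origin every concept is a fair coin. Moving to $M\bar\gamma_W$ biases the coin for $W$, since $\bar\gamma_W$ has positive length. It leaves the coin for each separable $Z$ fair, since $\bar\gamma_Z$ is orthogonal to $\bar\gamma_W$. So this move is admissible, and by definition it points along $\bar\lambda_W$.

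\subsection{The Explicit Form}

Theorem~3.4 of \citet{park2024} follows by essentially their computation. We include it to show that it, too, can be had without the intermediate results.

\begin{corollary}[Explicit Form]\label{cor:explicit}
Adopt the conditional reading, and let $M$ define a causal inner product. Let $W_1,\dots,W_d$ be mutually causally separable, with $\ip{\bar\gamma_{W_k}}{\bar\gamma_{W_k}}=1$ and $G=[\bar\gamma_{W_1},\dots,\bar\gamma_{W_d}]$ invertible. Let $\gamma$ be the unembedding vector of a uniformly random word. Suppose that, for $j\ne k$ and any embedding representations, $\bar\lambda_{W_j}^\top\gamma$ and $\bar\lambda_{W_k}^\top\gamma$ are uncorrelated. Then $M^{-1}=GG^\top$, and $G^\top\Cov(\gamma)^{-1}G$ is diagonal with positive diagonal entries.
\end{corollary}

\subsection{Limits on Existence}

Part (ii) of Theorem~\ref{thm:main} carries two restrictions that part (i) does not. The next result, which is not needed for the theorem, shows that neither can be removed.

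\begin{proposition}[Limits on Existence]\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose a causal inner product exists. Under either reading, a concept with an embedding representation satisfies the basis condition.
\item[(b)] There is a model with eight words in which the Euclidean inner product is causal and every concept satisfies the basis condition, but some concept has no embedding representation with respect to the ordinary softmax marginals.
\end{enumerate}
\end{proposition}

In words: the basis condition is exactly what existence requires under the conditional reading. Under the averaged reading it is not enough. The odds of $Z$ can fall inside every quadruple and yet stay constant overall, because mass moves from one quadruple to another. This is an aggregation effect of the kind described by \citet{simpson1951}. It follows that the converse half of Lemma~2.4 of \citet{park2024} does not extend to softmax marginals.

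\section{Discussion and Related Work}

The unification theorem combines an identity with an existence claim. Once they are separated, each uses one hypothesis once: orthogonality for the identity, and the basis condition for existence.

\paragraph{The original proof}
The theorem and its framework are due to \citet{park2024}, and theirs is the only earlier proof we know. Our proof of (ii) is one direction of their argument, shortened, and we claim no new idea for it. The simplification comes from (i), which replaces the two-way characterization by an evaluation at two points. The same evaluation shows that an admissible pair exists. Uniqueness depends on this fact, and the proof of their lemma starts from such a pair without exhibiting one. The nearest precedent for our step is their intervention theorem (Theorem~2.5), which says that adding $\bar\lambda_W$ changes only the target concept. They deduce this from their lemma. We instead check one intervention directly and deduce what $\bar\lambda_W$ must be.

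\paragraph{Log-odds and linear structure}
\citet{jiang2024} obtain linear representations from log-odds matching in a latent variable model, and obtain alignment of embeddings with unembeddings from the implicit bias of gradient descent. \citet{marconato2025} characterize parallel unembedding differences by proportional log-odds, and study which linear properties are shared by equivalent models. These works address where linear structure comes from and when it is identifiable. Theorem~\ref{thm:main} takes such structure as given.

\paragraph{Steering and off-target effects}
\citet{park2026} show that additive steering can leak probability to unrelated words, and propose steering in dual coordinates instead. Proposition~\ref{prop:limits}(b) rests on a related movement of mass between groups of words. The fair-coin argument is unaffected by it, since no reweighting can change an average of numbers that all equal $1/2$.

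\appendix

\section{Summary of Results}

The table records what each half of Theorem~\ref{thm:main} uses and where it holds.
\begin{center}
\begin{tabular}{llcc}
\toprule
Claim & Hypothesis used & Conditional reading & Averaged reading\\
\midrule
Identification & causal inner product & holds & holds\\
Existence & basis condition & holds & can fail\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of (i)]
Put $u=M\bar\gamma_W$, so that $u^\top\bar\gamma_W>0$ and $u^\top\bar\gamma_Z=0$ for every $Z$ causally separable with $W$. By Definition~\ref{def:unemb}, at the embedding $u$, switching $W$ from $0$ to $1$ raises the weight of a word and switching $Z$ preserves it. At $0$, all weights are equal. Hence, within each pair or quadruple, and so also in any mixture of them,
\[
\Pr(W=1\mid u)>\tfrac12=\Pr(W=1\mid 0),
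\qquad
\Pr(Z=1\mid W,u)=\tfrac12=\Pr(Z=1\mid W,0).
\]
Thus $(0,u)$ is admissible, and Definition~\ref{def:emb} gives $u\in\Cone(\bar\lambda_W)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $(\lambda_0,\lambda_1)$ be admissible and put $\delta=\lambda_1-\lambda_0$. Adding $\delta$ multiplies the odds of a word $y_1$ against a word $y_0$ by $\exp(\delta^\top(\gamma(y_1)-\gamma(y_0)))$. By \eqref{eq:adm}, this factor exceeds $1$ on a $W$-pair and equals $1$ on a $Z_i$-pair from a quadruple for $W,Z_i$. So $\delta^\top\bar\gamma_W>0$ and $\delta^\top\bar\gamma_{Z_i}=0$ for all $i$. That is, $\delta$ is a positive multiple of the first vector of the basis dual to $\bar\gamma_W,\bar\gamma_{Z_1},\dots,\bar\gamma_{Z_{d-1}}$. This vector is therefore an embedding representation.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:explicit}}

\begin{proof}
Orthonormality says that $G^\top MG=I$, so $M^{-1}=GG^\top$ and $G^{-1}=G^\top M$. By Theorem~\ref{thm:main}, the $k$th row of $G^{-1}$ is an embedding representation of $W_k$. Hence
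\[
\Cov(G^{-1}\gamma)=G^{-1}\Cov(\gamma)G^{-\top}
\]
is diagonal. Its $k$th diagonal entry is positive, because the $k$th coordinate of $G^{-1}\gamma(y)$ differs between the two words of a $W_k$-pair. Inverting this matrix gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}

\begin{proof}[Proof of (a)]
Let $W$ have an embedding representation, and put $u=M\bar\gamma_W$. Suppose that $v^\top\bar\gamma_W=0$ and that $v^\top\bar\gamma_Z=0$ for every $Z$ causally separable with $W$. The proof of Theorem~\ref{thm:main}(i) applies to $u+v$ just as it does to $u$, so $u+v=cu$ for some $c>0$. Pairing with $\bar\gamma_W$ gives $c=1$, and hence $v=0$. Thus $\bar\gamma_W$ and these $\bar\gamma_Z$ span $\R^d$, and we can extract from them a basis containing the nonzero vector $\bar\gamma_W$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $d=2$, two concepts $W$ and $Z$, and two quadruples $(y^k_{wz})$, $k\in\{0,1\}$, with
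\[
\gamma(y^k_{wz})=\bigl(w+2k,\ (k+1)z\bigr).
\]
The counterfactual pairs are those within the quadruples. Then $\bar\gamma_W=(1,0)$ and $\bar\gamma_Z=(0,1)$, so both concepts satisfy the basis condition and $M=I$ is causal.

At $\lambda=(\log s,\log t)$, the word $y^k_{wz}$ has weight $s^{w+2k}t^{(k+1)z}$. Summing weights gives, for either value of $w$,
\[
\frac{\Pr(W=1\mid\lambda)}{\Pr(W=0\mid\lambda)}=s,
\qquad
\frac{\Pr(Z=1\mid W=w,\lambda)}{\Pr(Z=0\mid W=w,\lambda)}=\frac{t+s^2t^2}{1+s^2}.
\]
From $(s,t)=(1,3)$ to $(s,t)=(\sqrt{14},5/2)$, the first ratio increases, and the second equals $6$ at both points. The corresponding pair of embeddings is therefore admissible. Its difference has second coordinate $\log(5/6)\ne0$, so it does not lie in $\Cone((1,0))$. By Theorem~\ref{thm:main}(i), this is the only cone an embedding representation of $W$ could generate. Hence $W$ has none.
\end{proof}

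\end{document}
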